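# Recovery time versus implementation size in generalised Rabin(1) synthesis

Claude

*Autonomous unpublished manuscript*

Generalised Rabin(1) synthesis (Ehlers, 2010) admits co-Büchi guarantees, which let a system deviate temporarily from its regular behaviour. The implementations that it returns are no larger than a five-colour parity automaton for the specification. We determine how close small implementations can come to the *optimal recovery time*, i.e., the least achievable bound on the length of a deviation. Consider deterministic parity automata with at most $N$ states, at most five colours and a finite optimal recovery time. Restricting implementations to $mN$ states increases the recovery time by a worst-case factor of

$$(N/m)^{\Theta(1/m)}$$

for all $m$ between 5 and a constant fraction of $N$. Hence, in the worst case, $\Theta(N\log N)$ states are necessary and sufficient to come within any fixed factor greater than one of the optimum, and $\Theta(N^2)$ states to attain it. The lower bounds are unconditional, apply to all Mealy automata, and need only a single co-Büchi guarantee. For such a guarantee and every fixed $m\ge 1$, we also obtain the exact exponent: the factor is $\Theta(N^{1/m})$.

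## 1 Introduction

Reactive systems often cannot behave regularly at all times. They go through initialisation phases, and they have to cope with environments that occasionally break their promises. Bloem et al. (2009) therefore proposed to synthesize *robust* systems, in which finitely many errors of the environment cause only finitely many errors of the system.

Ehlers (2010) showed that such requirements fit into an extension of generalised reactivity(1) synthesis (Piterman et al., 2006). His construction runs the automata for the assumptions and guarantees in parallel with a *control structure* whose size depends only on their number. The result is a parity automaton with five colours, and an implementation is read off a positional strategy. A co-Büchi guarantee then permits temporary deviations. As he points out for a robust mutex, the implementation has only finitely many states and so has to recover within bounded time. Bloem et al. (2012) implemented a related method based on Streett games.

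This argument leaves open how the time needed for recovery compares to the best possible one. We can enforce the optimum by adding a timer to the automaton, but the timer may have about as many states as the automaton itself. We therefore ask how far the approach can be improved while keeping its implementations small. Would a better choice of strategy, or a slightly larger control structure, bring the recovery time close to the optimum?

The closest earlier work is by Fijalkow et al. (2015), who refuted a conjecture of Colcombet and Löding on games with counters. For every $k$, they give one-counter games in which the counter can be bounded by $k(k+3)$, whereas $k+1$ memory states achieve no bound that is independent of the game.[^1] They also note that storing the counter always suffices. We are not aware of earlier bounds for general finite arenas that say how much memory between these extremes is needed to approximate the optimum. Weinert and Zimmermann (2017) exhibit a different trade-off, for parity games with costs, where the memory grows exponentially with the number of colours.

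In this paper, we determine the trade-off up to the constant in the exponent. For automata with $N$ states and five colours, implementations with $mN$ states lose a factor of $(N/m)^{\Theta(1/m)}$ in the worst case, where $5\le m\le N/C$ for a constant $C$. In particular, every control structure whose size depends only on the number of conjuncts loses a factor that is polynomial in $N$. On the other hand, logarithmically many copies of each automaton state suffice to come within one percent of the optimum. The lower bounds count the states of arbitrary Mealy automata, so they do not depend on how an implementation is computed.

Section 2 contains the definitions. Section 3 ranks the states in which a deviation may end, and Section 4 builds small implementations by rounding these ranks. Section 5 presents two families of examples that give the matching lower bounds. Section 6 draws the consequences for robust synthesis, and Section 7 concludes.

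[^1]: No quantitative bound should be read off the size of their arenas. In their game $G_1$, two memory states achieve the bound $O(\sqrt n)$ from $v_n$. Set a bit on advancing to an index divisible by $\lceil\sqrt n\rceil$. Whenever the bit is set, reset the counter and clear the bit, except at such an index and the next one. The start vertex in their Theorem 3 thus has to be moved further from the target. Our proofs do not rely on their theorems.

## 2 Preliminaries

**Automata and implementations** A specification is given as a complete deterministic parity automaton $\mathcal A=(Q,\Sigma_I\times\Sigma_O,q_0,\delta,\mathrm{col})$. A run is accepting if the highest colour that occurs infinitely often is even. In each cycle, the environment chooses an input and the system then chooses an output. An *implementation* is a finite deterministic Mealy automaton $\mathcal M$ all of whose input/output words are accepted by $\mathcal A$. We write $|\mathcal M|$ for its number of states. A *configuration* is a pair of states of $\mathcal A$ and $\mathcal M$ that are reached together after some finite input word.

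**Deviations and recovery time** The specification comes with a set $D\subseteq Q\setminus\{q_0\}$ of *deviating* states. The other states are *normal*. For a generalised Rabin(1) specification, a natural choice for $D$ is the set of states in which some co-Büchi guarantee, but no co-Büchi assumption, is in a rejecting state. Our upper bounds hold for every choice of $D$.

A *deviation* is a maximal block of consecutive deviating states in a run. The *recovery time* $\mathrm{rt}(\mathcal M)$ is the supremum of the lengths of the deviations in the runs on the words of $\mathcal M$. Its minimum over all implementations is denoted by $\mathrm{opt}$.

A *co-Büchi specification* is one in which the deviating states have colour 1 and the normal states have colour 0. This is a generalised Rabin(1) specification with no assumptions and one co-Büchi guarantee.

**The price of small implementations** Consider all specifications with at most $N$ states, at most five colours and $1\le\mathrm{opt}<\infty$. For a positive integer $m$, let $\rho(N,m)$ be the supremum, over these specifications, of

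$$\min\{\mathrm{rt}(\mathcal M)\mid \mathcal M\text{ is an implementation with }|\mathcal M|\le mN\}\;/\;\mathrm{opt}.$$

We define $\rho_{\mathrm{co}}(N,m)\le\rho(N,m)$ in the same way for co-Büchi specifications.

**Parity games** We use that in a finite parity game, each player has one positional strategy that wins from the whole winning region of that player (Emerson and Jutla, 1991). For a fixed number of colours, such strategies can be computed in polynomial time (see, e.g., Jurdziński, 2000).

## 3 Obtaining a ranking of the normal states

In this section and the next, we fix a specification with at most $N$ states and an integer $K\ge 1$ with $\mathrm{opt}\le K$.

It is not enough to end every deviation quickly. The system must also end it in a state that represents progress towards acceptance. We describe progress by a linear order, using the standard signatures of parity games (Emerson and Jutla, 1991; Jurdziński, 2000).

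A *leg* is a part of a run that leads from one normal state to the next. Its *colour* is the highest colour of its deviating states, or 0 if it has none.

**Lemma 1.** *There are distinct normal states $x_1,\dots,x_r$, among them $q_0$, and sets $Z(t,p)\subseteq\{x_1,\dots,x_r\}$ for $1\le t\le r$ and $p\ge0$, with the following properties.*

*(a) $Z(t,p)\subseteq Z(t+1,p)$ for $t<r$.*

*(b) From $x_t$, the system can enforce a leg that has at most $K$ deviating states and ends in $Z(t,p)$, where $p$ is the colour of the leg.*

*(c) A run is accepting if it consists of infinitely many legs, each of which leads from some $x_t$ to $Z(t,p)$, where $p$ is the colour of the leg.*

*Proof.* Extend $\mathcal A$ by a timer for the current deviation that leads to a rejecting sink when it exceeds $K$. The system wins the resulting parity game with a positional strategy $\sigma$. The timer is zero in normal states, so the behaviour of $\sigma$ from a normal state onwards does not depend on the past.

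Form a graph on the normal states that are reachable under $\sigma$. For each leg of colour $p$ from $x$ to $y$ that $\sigma$ allows, add an edge from $x$ to $y$ with label $\max(p,\mathrm{col}(y))$. As $\sigma$ is winning, the highest label on every cycle is even. For an odd colour $c$, let $\lambda_c(x)$ be the largest number of edges labelled $c$ on a path from $x$ that has no label above $c$. This number is finite. Let $\lambda(x)$ be the vector of these numbers, starting with the highest colour.

Write $x\rhd_c y$ if the restriction of $\lambda(x)$ to the colours $\ge c$ is lexicographically at least that of $\lambda(y)$, and strictly greater in case $c$ is odd. Every edge from $x$ to $y$ with label $c$ satisfies $x\rhd_c y$. List the vertices as $x_1,\dots,x_r$ in lexicographically non-decreasing order of $\lambda$, and put

$$Z(t,p)=\{y\mid x_t\rhd_c y\text{ for }c=\max(p,\mathrm{col}(y))\}.$$

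Property (a) follows from the order of the list, and $\sigma$ witnesses (b). For (c), suppose that the highest colour $c$ occurring infinitely often is odd. From some leg onwards, the restriction of $\lambda$ to the colours $\ge c$ never increases. It also decreases infinitely often, which is impossible. □

## 4 Building small implementations by rounding ranks

An implementation could remember the index $t$ of the last normal state and head for $Z(t,p)$. This takes up to $N$ copies of each deviating state. By Lemma 1(a), it may replace $t$ by a smaller index at any time, at the price of a longer deviation. We use this freedom to keep only a few indices per state.

Let $\kappa$ be the number of colours that occur in $D$. A *situation* is a pair $v=(q,p)$, where $q\in D$ is the current state and $p$ is the highest colour seen so far in the current deviation. There are at most $\kappa$ situations for each $q$.

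Let $f_v(t)$ be the least $k$ such that, from $q$, the system can force the deviation to end after at most $k$ deviating states, including $q$, and to end in $Z(t,p')$. Here $p'$ is the maximum of $p$ and the colours of these states. We put $f_v(t)=\infty$ if there is no such $k$. By Lemma 1(a), $f_v$ is non-increasing. Thus $I_v=\{t\mid f_v(t)\le K\}$ is a final segment of $\{1,\dots,r\}$.

The construction is parametrised by a *potential* $\Phi:\{1,\dots,r\}\to[0,B]$, which pays for the time lost by rounding. Let $f:I\to[0,K]$ be a non-increasing function on a final segment $I$. We call $t\in I$ a *record* of $f$ if

$$f(t)+\Phi(t)<f(s)+\Phi(s)\quad\text{for all }s\in I\text{ with }s<t.$$

We construct a Mealy automaton $\mathcal M_\Phi$ as follows:

- Its states are $x_1,\dots,x_r$ and the pairs $(v,t)$ for which $t$ is a record of $f_v$ on $I_v$. Its initial state is $q_0$.
- In state $x_t$, it answers each input so that $\mathcal A$ moves into $Z(t,0)$ or into a situation $v'$ with $f_{v'}(t)\le K$. This is possible by Lemma 1(b).
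- In state $(v,t)$ with $v=(q,p)$, it answers each input so that $\mathcal A$ moves into $Z(t,p)$ or into a situation $v'$ with $f_{v'}(t)\le f_v(t)-1$. This is possible by the definition of $f_v$.
- If $\mathcal A$ moves to a normal state, then $\mathcal M_\Phi$ moves to the same state.
- If $\mathcal A$ moves into a situation $v'$, then $\mathcal M_\Phi$ moves to $(v',t')$. Here $t'$ is the least minimiser of $f_{v'}+\Phi$ on $I_{v'}\cap\{1,\dots,t\}$. This set contains $t$, and its least minimiser is a record.

### 4.1 Analysis of the construction

**Lemma 2.** *$\mathcal M_\Phi$ is an implementation with recovery time at most $K+B$. If each $f_v$ has at most $\mu\ge1$ records, then $|\mathcal M_\Phi|\le\kappa\mu N$.*

*Proof.* In the first state $(v,t)$ of a deviation, the quantity $f_v(t)+\Phi(t)$ is at most $K+B$. It drops by at least one in each further cycle of the deviation, because

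$$f_{v'}(t')+\Phi(t')\le f_{v'}(t)+\Phi(t)\le f_v(t)+\Phi(t)-1.$$

As it is always at least 1, the deviation has length at most $K+B$.

The stored index never increases during a leg. By Lemma 1(a), a leg of colour $p$ from $x_t$ therefore ends in $Z(t,p)$, and Lemma 1(c) shows that all runs are accepting. The size bound is immediate. □

It remains to find a small potential under which every function has few records. We favour indices that are divisible by a high power of some base. This is in the spirit of the geometric bucketing used for sliding windows by Datar et al. (2002).

**Lemma 3.** *For all integers $\beta\ge2$ and $L,E\ge1$, there is a potential with $B=KL(\beta-1)/E$ under which every non-increasing function $f:I\to[0,K]$ has at most $L+2(E-1)+\lfloor r/\beta^L\rfloor$ records.*

*Proof.* Let $\ell(t)$ be the largest $\ell\le L$ such that $\beta^\ell$ divides $t$. Let $a(t)$ be the last non-zero digit of $t$ in base $\beta$. Put $\Phi=(K/E)\,\varphi$, where

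$$\varphi(t)=\begin{cases}(\beta-1)(L-1-\ell(t))+a(t)&\text{if }\ell(t)<L,\\ 0&\text{if }\ell(t)=L.\end{cases}$$

The possible values of $\varphi$ for $\ell=L,L-1,\dots,0$ form consecutive, disjoint, non-empty intervals of integers. Hence

$$\ell(s)>\ell(t)\quad\text{implies}\quad\varphi(t)-\varphi(s)\ge\ell(s)-\ell(t).\tag{1}$$

We divide the pairs $t<t'$ of consecutive records into three types.

1. *$\ell(t')=L$.* There are at most $\lfloor r/\beta^L\rfloor$ such pairs.

2. *$\ell(t')<L$ and $\Delta:=\ell(t)-\ell(t')\ge0$.* We claim that $f(t)-f(t')>(K/E)\max(1,\Delta)$. For $\Delta\ge1$, this follows from (1) and the fact that $t'$ is a record.

   For $\Delta=0$, let $s=t'-\beta^{\ell(t')}$, so that $t\le s<t'$. Either $\ell(s)=\ell(t')$ and $a(s)=a(t')-1$, or $\ell(s)>\ell(t')$. In both cases $\varphi(s)\le\varphi(t')-1$. As $t'$ is a record, we get $f(t)-f(t')\ge f(s)-f(t')>K/E$.

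   Since $f$ drops by at most $K$ in total, the sum of $\max(1,\Delta)$ over all pairs of this type is at most $E-1$.

3. *$\ell(t)<\ell(t')<L$.* Each such pair increases $\min(\ell,L-1)$. Pairs of the first type do not decrease this quantity, and pairs of the second type decrease it by at most $E-1$ in total. So there are at most $(L-1)+(E-1)$ pairs of this type.

Adding these numbers, and one for the first record, gives the bound. □

Choosing the parameters now yields the upper bounds.

**Theorem 4.** *Let a specification have at most $N$ states, $\kappa$ colours on its deviating states, and $1\le\mathrm{opt}<\infty$. Then it has implementations with*

*(a) at most $\kappa N^2$ states and recovery time $\mathrm{opt}$;*

*(b) at most $\kappa LN$ states and recovery time at most $(1+LN^{1/L})\cdot\mathrm{opt}$, for every integer $L\ge1$;*

*(c) at most $4\kappa EN$ states and recovery time at most $(N/E)^{3/E}\cdot\mathrm{opt}$, for every integer $1\le E\le N/2$.*

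*Proof.* We apply Lemma 2 with $K=\mathrm{opt}$. For (a), take $\Phi=0$. For (b), use Lemma 3 with $E=1$ and $\beta=\lfloor N^{1/L}\rfloor+1$.

For (c), let $X=N/E\ge2$. If $X\le2^E$, take $\beta=2$ and $L=\lceil\log_2X\rceil$. Then $1+B/K\le1+(3\ln X)/E\le X^{3/E}$. Otherwise, take $L=E$ and $\beta=\lceil X^{1/E}\rceil$. Then $1+B/K=\beta\le X^{2/E}$. In both cases $L\le E$ and $\beta^L\ge X$, so there are at most $4E$ records. □

For five colours, these implementations can be computed in time polynomial in the size of $\mathcal A$ and the stated size bounds. Indeed, the finite values $f_v(t)$ are attractor ranks in a game with at most $\kappa N$ situations. The construction with $\Phi=0$ therefore shows that $\mathrm{opt}\le\kappa N$, so the games in Lemma 1 have polynomial size.

## 5 On improving the trade-off

The construction above is quite specific, and one might hope that another method produces much smaller implementations. The following two theorems rule this out.

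**Theorem 5.** *There is a constant $C\ge40$ such that for all integers $m\ge1$ and $N\ge Cm$,*

$$\rho_{\mathrm{co}}(N,m)\ge(N/m)^{1/(1728m)}.$$

**Theorem 6.** *For every $m\ge1$ and all sufficiently large $N$, there is a co-Büchi specification with at most $N$ states and $1\le\mathrm{opt}\le2m+2$ for which every implementation with at most $mN$ states has recovery time at least $N^{1/m}/(40m)$.*

### 5.1 Rollback specifications

In both examples, the system repeatedly announces how far it is willing to be rolled back. Accepting a longer rollback shortens the deviation, but accepting too long a rollback destroys progress. We take from Fijalkow et al. (2015) the idea of setting a counter against progress along a line, the use of several scales, and the normalisation argument in Lemma 7(b).

A *rollback specification* is a co-Büchi specification of the following shape.

- The normal states are the *levels* $0,\dots,n$. Level 0 is initial and level $n$ is absorbing. At a level $t<n$, the environment can move to any level $t'\ge t$ or start a deviation.
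- For each *checkpoint* $u$, there are $P$ states $(u,z)$, one for each *tag* $z\in\{1,\dots,P\}$. The environment chooses the tag whenever such a state is entered.
- In state $(u,z)$, the input is ignored. The system must output a triple $(u,z,w)$, where $w$ is its *announcement*. Any other output leads to a rejecting sink.
- The announcement leads to an *answer state* $[u,w]$. There the environment can always *stop*, which leads to a level $\mathrm{back}(u,w)$. It may also be allowed to *continue* towards another checkpoint.

Outputs are ignored outside the states $(u,z)$. Inputs that encode no available choice are treated as some fixed available choice. In both examples, $O(\log N)$ input and output signals suffice.

For an implementation $\mathcal M$, let $S(u,z)$ be the set of its states that form a configuration with $(u,z)$.

**Lemma 7.** *Let $\mathcal M$ implement a rollback specification.*

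*(a) There is a tag $z$ with $\sum_u|S(u,z)|\le|\mathcal M|/P$.*

*(b) For each level $t<n$, there is a configuration at level $t$ such that every deviation started directly from it ends at a level above $t$. We call such a configuration* safe.

*Proof.* (a) The output of a state in $S(u,z)$ has to name $u$ and $z$. So these sets are pairwise disjoint, and we can average over the tags.

(b) Level $t$ is reachable, and all deviations end because $\mathcal M$ is an implementation. Suppose that no configuration at level $t$ is safe. Whenever the run is at level $t$, the environment can then cause a deviation that ends at a level at most $t$, and return to $t$. Repeating this forever produces a rejecting run. □

### 5.2 A lower bound for all sizes

*Proof of Theorem 5.* Put

$$k=18m,\qquad h=8k,\qquad V=\big\lfloor\sqrt{N/(10h)}\big\rfloor,\qquad W=Vh.$$

For sufficiently large $C$, we have $V\ge3$ and $V\ge(N/m)^{1/4}$. It follows that $10VW\le N<18VW$.

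**The specification** Let $n=2W$ and $P=W$. The checkpoints are $h,2h,\dots,3W$, and the announcements are the integers $w$ with $h\le w\le W$. The level $\mathrm{back}(u,w)$ is $u-w+1$, clipped to the interval $[0,2W]$.

The environment may continue if $w<W$ and $u<3W$. In that case, checkpoint $u+h$ is entered exactly

$$c(w)=\lceil Wh/w\rceil$$

cycles after checkpoint $u$ was entered. The function $c$ is non-increasing, and $2\le c(w)\le W$.

For a level $t<2W$, let $U(t)$ be the set of the $V-1$ checkpoints $u$ with $h\le u-t<W$. Let $H(t)=\sum_{u\in U(t)}c(u-t)$. The $i$th of these checkpoints satisfies $ih\le u-t<(i+1)h$, so

$$H(0)-W\le H(t)\le H(0).$$

A deviation from level $t$ begins with $H(0)-H(t)$ waiting states and then enters the least checkpoint in $U(t)$.

All waiting is realised by one chain of $W$ states in front of each checkpoint, which is entered at the appropriate position. Each checkpoint thus accounts for at most $3W$ states. The total number of states is at most $9VW+2W+2\le10VW\le N$.

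**A fast implementation** Let the system track the state of the specification, remember the level $t$ at which the deviation started, and announce $\min(u-t,W)$ at checkpoint $u$. Every deviation then ends above its starting level, so each run has finitely many deviations. Their length is at most

$$K:=H(0)+2\le V+1+W(1+\ln V)\le3W\ln V.$$

Hence $1\le\mathrm{opt}\le K$.

**Small implementations are slow** Let $\mathcal M$ be an implementation with at most $mN$ states, and let $R=\mathrm{rt}(\mathcal M)$. By Lemma 7(a), there is a tag $z$ with

$$\sum_u|S(u,z)|\le mN/W\le kV.\tag{2}$$

For each $t<2W$, start a deviation from a safe configuration at level $t$. Let the environment always use the tag $z$, give one fixed input at all checkpoints, and continue whenever it can.

The announcement $w(t,u)$ at a checkpoint $u\in U(t)$ is at most $u-t$, since stopping would otherwise contradict safety. In particular, it is below $W$, so the environment can continue at every checkpoint in $U(t)$. Counting the length of this deviation gives

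$$R-K\ge\sum_{u\in U(t)}\big(c(w(t,u))-c(u-t)\big).\tag{3}$$

All terms in this sum are non-negative. We add (3) over all $t<2W$ and keep only the terms of the $V$ checkpoints with $W\le u<2W$.

For such a checkpoint, every distance $d=u-t$ with $h\le d<W$ occurs exactly once. Let $s_1<\dots<s_l$ be the distinct announcements $w(u-d,u)$, and put $s_{l+1}=W$. Then $l\le|S(u,z)|$, and the case $d=h$ shows that $s_1=h$. If $s_i\le d<s_{i+1}$, the announcement is at most $s_i$. By the inequality of arithmetic and geometric means,

$$\sum_{d=h}^{W-1}\frac1{w(u-d,u)}\ \ge\ \sum_{i=1}^{l}\Big(\frac{s_{i+1}}{s_i}-1\Big)\ \ge\ l\,(V^{1/l}-1).$$

In comparison, $\sum_{d=h}^{W-1}1/d\le\ln V+1/h$. The rounding in the definition of $c$ costs at most $W$ in total. So checkpoint $u$ contributes at least $Wh\,(\gamma(l)-2/h)$, where

$$\gamma(x)=x(V^{1/x}-1)-\ln V=\sum_{i\ge2}\frac{(\ln V)^i}{i!\,x^{i-1}}.$$

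The series shows that $\gamma$ is decreasing and convex for $x>0$, and that $\gamma(k)\ge1/(2k)=4/h$. By (2), the average of $l$ over our $V$ checkpoints is at most $k$. Jensen's inequality yields

$$2W(R-K)\ \ge\ VWh\,\big(\gamma(k)-2/h\big)\ \ge\ W^2\gamma(k)/2.$$

As $K\le3W\ln V$, we obtain $R/K\ge1+\gamma(k)/(12\ln V)$. With $y=(\ln V)/k$, we have

$$\frac{\gamma(k)}{\ln V}=\sum_{i\ge1}\frac{y^i}{(i+1)!}\ \ge\ \sum_{i\ge1}\frac{y^i}{2^i\,i!}=e^{y/2}-1.$$

Bernoulli's inequality now gives

$$\frac{R}{\mathrm{opt}}\ \ge\ 1+\frac{e^{y/2}-1}{12}\ \ge\ e^{y/24}=V^{1/(432m)}\ \ge\ (N/m)^{1/(1728m)}.\qquad\square$$

### 5.3 The exact exponent for implementations of linear size

*Proof of Theorem 6.* Let $\beta$ be the largest integer with $(4m+1)(m+3)\beta^m\le N$. Since $(4m+1)(m+3)\le20^m$, we have $\beta\ge N^{1/m}/40$ for large $N$.

**The specification** Let $n=\beta^m$ and $P=4m(m+3)$. The checkpoints are $0,\dots,n-1$. Define

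$$\langle u\rangle_0=u+1,\qquad\langle u\rangle_j=\beta^{j-1}\lfloor u/\beta^{j-1}\rfloor\quad\text{for }1\le j\le m+1.$$

These numbers are non-increasing in $j$. The announcements are $j=0,\dots,m$, and $\mathrm{back}(u,j)=\langle u\rangle_j$.

A deviation from level $t$ starts at any checkpoint $u\ge t$ that the environment chooses. From $[u,j]$ with $j<m$, the environment may continue directly to any checkpoint $u'$ with $\langle u'\rangle_{j+1}>u$. From $[u,m]$, it has to stop. The number of states is $(P+m+2)n+2\le(P+m+3)n\le N$.

**A fast implementation** Let the system announce $0,1,2,\dots$ at the successive checkpoints of a deviation. The rule for continuing ensures that the deviation ends above its starting level. It visits at most $m+1$ checkpoints, so $1\le\mathrm{opt}\le2m+2$.

**Small implementations are slow** Let $\mathcal M$ be an implementation with at most $mN$ states. By Lemma 7(a) and the choice of $\beta$, there is a tag $z$ with

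$$\sum_u|S(u,z)|\le(m+\tfrac14)(\beta+1)^m.\tag{4}$$

The *promise* of a configuration at a checkpoint $u$ is the lowest level at which the current deviation can end, over all future inputs. Promises cannot decrease during a deviation. If $\mathcal M$ announces $j$ at $u$, the promise is at most $\langle u\rangle_j$, because the environment can stop.

Every promise $T$ at $u$ is one of $\langle u\rangle_0,\dots,\langle u\rangle_m$. To see this, note that $T\le u+1$ and that $T=\langle u'\rangle_j$ for some $u'\ge u$ and $j\le m$. Unless $T=u+1$, we have $j\ge1$ and $\langle u'\rangle_j\le u\le u'$, which implies $T=\langle u\rangle_j$.

The promise $\langle u\rangle_0$ does occur at $(u,z)$, since the environment can go there directly from a safe configuration at level $u$. We say that $j\in\{1,\dots,m\}$ is *missing* at $u$ if no configuration at $(u,z)$ has promise $\langle u\rangle_j$.

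Call $u$ *generic* if all of its $m$ digits in base $\beta$ are non-zero. The numbers $\langle u\rangle_0,\dots,\langle u\rangle_{m+1}$ are then distinct, so at least $m+1-|S(u,z)|$ indices are missing at $u$. By (4), the number of pairs of a generic checkpoint and an index missing there is at least

$$(m+1)(\beta-1)^m-(m+\tfrac14)(\beta+1)^m.$$

For large $N$, this is at least $\beta^m/2$. Hence some fixed $j$ is missing at $\beta^m/(2m)$ or more generic checkpoints.

Cut the checkpoints into consecutive blocks of length $\beta^j$, and cut each block into $\beta$ sub-blocks of equal length. In some block, at least $\beta/(2m)$ sub-blocks contain a generic checkpoint at which $j$ is missing. Let $t$ be the least element of this block. Choose such checkpoints $u_1<\dots<u_l$ from distinct sub-blocks, with $l\ge\beta/(2m)$.

Starting from a safe configuration at level $t$, the environment can visit $(u_1,z),\dots,(u_l,z)$ in a single deviation. It can start at $u_1$ because $u_1\ge t$. Suppose that it has reached $(u_i,z)$. The promise exceeds $t=\langle u_i\rangle_{j+1}$ by safety, and it differs from $\langle u_i\rangle_j$ because $j$ is missing. It is therefore greater than $\langle u_i\rangle_j$. So $\mathcal M$ announces some $j'<j$. If $i<l$, the environment may continue to $u_{i+1}$, as

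$$\langle u_{i+1}\rangle_{j'+1}\ge\langle u_{i+1}\rangle_j>u_i.$$

This deviation has length at least $2l\ge\beta/m\ge N^{1/m}/(40m)$. □

## 6 On the consequences for robust synthesis

The upper and lower bounds combine as follows.

**Theorem 8.** *(a) For $5\le m\le N/C$,*

$$(N/m)^{1/(1728m)}\le\rho_{\mathrm{co}}(N,m)\le\rho(N,m)\le(N/m)^{240/m}.$$

*(b) For every fixed $m\ge1$, we have $\rho_{\mathrm{co}}(N,m)=\Theta(N^{1/m})$.*

*Proof.* The lower bounds are Theorems 5 and 6. For (a), we have $\kappa\le5$ and $N/m\ge40$. If $m<20$, Theorem 4(b) with $L=1$ gives the factor $1+N\le(N/m)^2$. If $m\ge20$, Theorem 4(c) with $E=\lfloor m/20\rfloor\ge m/40$ gives a factor of at most $(40N/m)^{120/m}\le(N/m)^{240/m}$. For (b), use Theorem 4(b) with $\kappa=1$ and $L=m$. □

We point out three consequences.

- **Control structures.** For a single co-Büchi guarantee with $N$ states, the automaton of Ehlers (2010) has $2N$ states. By Theorem 6, there are guarantees for which recovery within six cycles is possible, but every implementation of this size needs $\Omega(\sqrt N)$ cycles. Enlarging the control structure to a constant size $m$ still leaves a loss of $\Omega(N^{1/m})$, whichever positional strategy is chosen.

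- **The size of nearly optimal implementations.** Consider five-colour specifications with finite $\mathrm{opt}$, and let $N^{-1/2}\le\varepsilon\le1$. Solving the bounds of Theorem 8(a) for $m$ shows that $\Theta(\varepsilon^{-1}N\log N)$ states are necessary and sufficient in the worst case for recovery time $(1+\varepsilon)\cdot\mathrm{opt}$. Likewise, every fixed factor greater than one takes $\Theta(N\log N)$ states. The exact optimum takes $\Theta(N^2)$ states, by Theorem 4(a) and Theorem 5 with $m=\lfloor N/C\rfloor$.

- **Counting errors.** Suppose that some deviating states are marked as *faulty*, and that the *cost* of a possibly infinite deviation is the number of its visits to them. This is the one-counter setting of Fijalkow et al. (2015), with counter actions attached to states. If the normal states are $q_0$ and those in which an assumption is violated, it measures the number of system errors between two errors of the environment. The same trade-off holds for this measure, as we show next.

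**Proposition 9.** *Theorems 4 and 8 remain valid if recovery time is replaced by the supremum of the costs of all deviations, with the suprema defining $\rho$ and $\rho_{\mathrm{co}}$ also ranging over the sets of faulty states.*

*Proof.* The lower bounds are the special case in which all deviating states are faulty.

For the upper bounds, let the timer in Lemma 1 count faulty states only. Part (b) of the lemma then bounds the cost, and it gains the alternative that the deviation never ends and the run is accepting. Define $f_v(t)\ge0$ as the least enforceable bound on the remaining cost, with the same alternative.

Fix $t$ and $k$, and consider the parity game on the situations $v=(q,p)$ with $f_v(t)=k$. Let $e=1$ if $q$ is faulty and $e=0$ otherwise. From $v$, the system may only move into $Z(t,p)$ or into a situation $v'$ with $f_{v'}(t)\le k-e$. It wins as soon as such a move leaves the game. A strategy witnessing $f_v(t)=k$ wins from $v$. Hence one positional strategy wins from all situations of this game. We let $\mathcal M_\Phi$ choose its outputs in the states $(v,t)$ by these strategies.

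As in Lemma 2, the quantity $f_v(t)+\Phi(t)$ bounds the remaining cost, and runs with infinitely many legs are accepting. In a deviation that never ends, first $t$ and then $f_v(t)$ become constant. From then on, the run follows one winning positional strategy, so it is accepting. Lemma 3 and the choice of parameters are unchanged. □

## 7 Conclusion

We have determined how far the recovery time in generalised Rabin(1) synthesis can be improved for a given implementation size. Implementations whose size is linear in that of the five-colour automaton can be slower than necessary by a polynomial factor. A logarithmic blow-up is necessary and sufficient for recovery within a constant factor of the optimum, and exact optimality takes quadratically many states in the worst case.

We have not optimised the constants in Theorem 8(a), and the exact exponent remains open when $m$ grows with $N$. Our bounds also concern a single measure of recovery that is shared by all guarantees. It would be interesting to know the trade-off when each guarantee has its own deadline.
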